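\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nat}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{The length of product formulas for weighted Dyck paths and nonstationary queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a queue with exponential service times whose arrival rate depends on how many customers have already arrived. Bet, Selen and Zocca wrote the probability that the first busy period serves $n$ customers as a sum of $2^{n-1}$ products, with every factor depending on at most two arrival rates. We study how far such a formula can be shortened if it is to hold on an open set of arrival rates. We reduce the number of terms below $1.702^n$, and we prove that exponentially many terms are necessary even if the factors are arbitrary functions of two rates. For factors that depend on $r$ rates, we show that the least number of terms is $\exp(\Theta(n\log r/r))$. This holds for $2\le r\le cn$ when each product may have up to $nr^C$ factors involving several rates, where $C\ge0$ is any constant and $c=c(C)>0$. With no limit on the number of factors, the logarithm of the number of terms is at least $\Omega(n/r^2)-O(1)$. In particular, a formula of polynomial total length exists if and only if single factors may depend on a positive fraction of all the rates.
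\end{abstract}

\section{Introduction}

Exact formulas are rare for queues whose arrival rate changes over time, and those that exist tend to be long. A typical one is a sum of products of elementary factors, indexed by a family of combinatorial objects. When the family is exponentially large, one would like to know whether the model or the derivation is responsible. Counting objects cannot decide this, because terms of opposite sign may cancel and a single product may absorb many terms. In this paper we answer the question for the busy period of a queue with a finite pool of customers.

The standard model of this kind is the $\Delta_{(i)}/G/1$ queue, in which $N$ customers choose their arrival times independently. Its behaviour for large $N$ is described by fluid and diffusion limits \cite{BHL,HJW}. For finite $N$ and exponential arrival and service times, Bet, Selen and Zocca \cite{BSZ} viewed the trajectory of the queue as a weighted Dyck path. They expressed the probability $s_n$ that the first busy period serves $n$ customers as an alternating sum over only $2^{n-1}$ of the roughly $4^n$ Dyck paths of order $n$. Their formula holds for a general decreasing sequence of arrival rates, and each of its factors involves at most two of them. It comes from a triangular linear system, of a kind that also governs the final size of an epidemic \cite{LP,Whittle}. The $2^{n-1}$ paths are the vertices of a Pitman--Stanley polytope \cite{PS}, and the formula has the shape of Brion's vertex expansion \cite{Brion}. We know of no earlier lower bound on the length of formulas for $s_n$.

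Here we consider all ways of writing $s_n$, on some open set of arrival rates, as a sum of products of factors that each depend on at most $r$ rates. The factors need not be rational, continuous or even measurable. For $r=2$ we show that the base $2$ can be lowered to $1.702$, but that the number of terms must remain exponential. For larger $r$ we give a formula with at most $r^{n/(r-1)}$ terms. Our main result is that this is optimal up to a constant factor in the exponent, for all $r$ up to a small multiple of $n$, among formulas with at most $nr^{O(1)}$ factors per product. We also prove a weaker bound that needs no assumption on the number of factors.

Lower bounds for sums of products belong to algebraic complexity theory, and the two results closest to ours come from there. Kayal and Saha \cite{KaSa} exhibit a polynomial of degree $d$ in $n$ variables that needs size $n^{\Omega(d/r)}$ when the factors are affine functions of $r$ variables. Kumar and Saraf \cite{KuSa} allow the factors to be arbitrary polynomials in $r=n^\gamma$ variables, with $\gamma<1$ fixed. For a polynomial designed for the purpose, they bound the number of terms times the number of factors per term. In terms of the number of variables, their bound is $\exp(\Omega(n^{(1-\gamma)/12}\log n))$. For the same quantity, Theorem~\ref{th:unrestricted} below gives $\exp(\Omega(n^{(1-\gamma)/2}))$. Moreover, if $\gamma>0$ and the products have polynomial length, Theorem~\ref{th:main} gives matching upper and lower bounds $\exp(\Theta(n^{1-\gamma}\log n))$. Our polynomial has higher degree than theirs, and we claim no improvement as a function of the degree.

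We borrow three tools from this literature. The first is Kayal's method of shifted partial derivatives \cite{Kayal}, in the projected form of \cite{KLSS} and evaluated on a discrete cube as in \cite[Definition 4.1]{FKS}. The second is the use of random restrictions to shrink the factors, as in \cite{KaSa,KuSa}. The third is Smolensky's use of the parity function to halve degrees \cite{Smolensky}. To these we add a linear independence property of lattice path counts, which produces the sharp factor $\log r$, and an argument with field derivations, which removes all regularity assumptions.

Section~\ref{sec:model} describes the queue and the class of formulas, and states the results. Section~\ref{sec:proofs} contains the proofs, first of the upper bounds and then of the lower bounds.

\section{Model description, product formulas and main results}\label{sec:model}

A single server attends to a pool of $N$ customers, each of whom arrives once. Service times are independent and exponential with a fixed rate $\mu>0$. Following \cite{BSZ}, we call the period in which exactly $j$ customers have arrived the $j$-th \emph{phase}. During phase $j<N$ the next arrival occurs at rate $\lambda_j>0$. Independent exponential arrival times correspond to $\lambda_j=\lambda(N-j)$. If the server is busy in phase $j$, the next event is a departure with probability
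\begin{equation}
\rho_j:=\frac{\mu}{\mu+\lambda_j}.
\end{equation}
Throughout, $3\le n<N$, and $s_n=s_n(\lambda_1,\dots,\lambda_n)$ is the probability that the first busy period serves exactly $n$ customers.

Let $\Nat=\{0,1,\dots\}$. We identify the Dyck paths of order $k$ with the set $\mathfrak D_k$ of vectors $u\in\Nat^k$ such that $u_1+\dots+u_j\le j$ for all $j$, with equality for $j=k$. Their generating polynomial is
\begin{equation}
F_k(x_1,\dots,x_k):=\sum_{u\in\mathfrak D_k}x_1^{u_1}\cdots x_k^{u_k},\qquad F_0:=1.
\end{equation}
We refer to the indices of $F_k$ as phases too, and to $x_j$ as the \emph{weight} of phase $j$.

Suppose that $v_j$ departures occur in phase $j$ of the queue. The first busy period serves $n$ customers precisely when $v_1+\dots+v_j\le j-1$ for $j<n$ and $v_1+\dots+v_n=n$. Equivalently, $v_1=0$ and $(v_2,\dots,v_{n-1},v_n-1)\in\mathfrak D_{n-1}$. Therefore
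\begin{equation}\label{eq:sF}
s_n=\rho_n\,F_{n-1}(\rho_2,\dots,\rho_n)\prod_{j=1}^{n-1}(1-\rho_j).
\end{equation}
For decreasing rates, the formula of \cite[Theorem 2.1 and Section 3.2]{BSZ} can be written as
\begin{equation}\label{eq:BSZ}
s_n=\sum_{M=1}^n\ \sum_{0=k_0<k_1<\dots<k_M=n}(-1)^{M-1}\prod_{i=1}^M\Bigl(\rho_{k_i}^{k_i-k_{i-1}}\prod_{j=\max(k_{i-1},1)}^{k_i-1}\frac{\lambda_j}{\lambda_j-\lambda_{k_i}}\Bigr).
\end{equation}
We do not use \eqref{eq:BSZ} in the proofs, but it motivates the following definition.

\begin{definition}
An \emph{$(r,D)$-formula with $T$ terms} for a function $F$ of $k$ real variables is an identity
\begin{equation}\label{eq:formula}
F(x)=\sum_{t=1}^T\prod_i f_{t,i}\bigl((x_j)_{j\in I_{t,i}}\bigr),
\end{equation}
valid on some nonempty open set. The products are finite, the $f_{t,i}$ are arbitrary complex-valued functions, and each $I_{t,i}\subseteq\{1,\dots,k\}$ has at most $r$ elements. A factor with $|I_{t,i}|\ge2$ is a \emph{coupling factor}, and each term has at most $D$ coupling factors. We allow $D=\infty$. We write $L_n(r,D)$ for the least number of terms in an $(r,D)$-formula for $s_n(\lambda_1,\dots,\lambda_n)$.
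\end{definition}

The sets $I_{t,i}$ may overlap, need not be intervals, and may change from term to term. Expanding $F_{n-1}$ in \eqref{eq:sF} gives a $(1,0)$-formula with a Catalan number of terms, and \eqref{eq:BSZ} shows that $L_n(2,n)\le2^{n-1}$. Savings are possible already for $n=4$, where
\[
s_4=(1-\rho_1)(1-\rho_2)(1-\rho_3)\,\rho_4^2\,\bigl[(\rho_2+\rho_3)(\rho_3+\rho_4)+\rho_4^2\bigr]
\]
has two terms in place of eight. Our main result determines the order of $\log L_n(r,D)$ when the products are not too long.

\begin{theorem}\label{th:main}
For every $C\ge0$ there is $c>0$ such that, for all integers $n$ and $r$ with $2\le r\le cn$ and all $D$ with $n\le D\le nr^C$,
\begin{equation}
r^{cn/r}\le L_n(r,D)\le r^{n/(r-1)}.
\end{equation}
\end{theorem}

The second result covers products of any length, and it improves the upper bound for $r=2$.

\begin{theorem}\label{th:unrestricted}
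For all integers $n\ge3$ and $r\ge2$, and all $2\le D\le\infty$,
\begin{equation}\label{eq:unrestricted}
L_n(r,D)\ge\frac14\exp\Bigl(\frac{10^{-5}\,n}{r\,\min\{r,\lceil\log_2D\rceil\}}\Bigr).
\end{equation}
Moreover, $L_n(2,n)\le\theta^{n-2}$, where $\theta\in(1.701,1.702)$ solves $\theta^2(\theta-1)^3=1$.
\end{theorem}

Thus \eqref{eq:BSZ} can be shortened by an exponential factor, but $L_n(r,\infty)=2^{\Theta(n)}$ for every fixed $r\ge2$. We also obtain the threshold for formulas of polynomial total length.

\begin{corollary}\label{cor:poly}
Let $2\le r(n)\le n$. There is a constant $a$ such that $L_n(r(n),n^a)\le n^a$ for all large $n$ if and only if $\liminf_{n\to\infty} r(n)/n>0$.
\end{corollary}

The formulas behind the upper bounds have rational factors and hold whenever the rates are distinct. The lower bounds apply on any open set, however small. For instance, they apply to every formula that remains valid under small perturbations of the rates $\lambda(N-j)$. They say nothing about formulas valid only for exactly those rates. Nor do they bound running time, since the recursion in \cite[Corollary 3.2]{BSZ} evaluates $s_n$ with polynomially many operations by reusing intermediate values.

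The constants in the lower bounds are small, and we have not optimized them. We do not determine the best base for $r=2$, nor whether Theorem~\ref{th:main} remains true for $D=\infty$ when $r$ grows with $n$.

\section{The number of terms in a product formula}\label{sec:proofs}

The substitution $\lambda_j\mapsto\rho_j$ acts on each coordinate separately, and the factors other than $F_{n-1}$ in \eqref{eq:sF} are nonzero functions of one variable. Hence an $(r,D)$-formula for $s_n$ gives, on fixing $\rho_1$, one for $F_{n-1}$ with the same number of terms. Conversely, a formula for $F_{n-1}$ on an open subset of $(0,1)^{n-1}$ gives one for $s_n$. From now on we put $k:=n-1$ and work with $F_k$.

Subsection~\ref{sub:upper} proves the upper bounds. For the lower bounds we let a few weights take two values each, so that $F_k$ and its derivatives become functions on a discrete cube. In Subsection~\ref{sub:rank} we show that a short formula forces a matrix built from these functions to have small rank. In Subsection~\ref{sub:blocks} we show that the rank is in fact large, and in Subsection~\ref{sub:compare} we compare the two estimates.

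\subsection{Shortening the formula}\label{sub:upper}

For $h\in\Nat$, let $R(h;x_1,\dots,x_l)$ be the sum of $x_1^{u_1}\cdots x_l^{u_l}$ over all $u\in\Nat^l$ such that $u_1+\dots+u_j\le h+j$ for all $j$, with equality for $j=l$. This is the total weight of the paths that start at height $h$ above the diagonal, and $F_l=R(0;\cdot)$. Define sequences $g_a$ and operators $K_x$ on sequences by
\[
g_a(h):=a^h,\qquad (K_xf)(h):=\sum_{i=0}^{h+1}x^{h+1-i}f(i),
\]
where $0^0=1$. Splitting according to the value of $u_1$ gives
\begin{equation}\label{eq:transfer}
R(\,\cdot\,;x_1,\dots,x_l)=K_{x_1}\cdots K_{x_l}\,g_0,
\end{equation}
and summing a geometric progression gives
\begin{equation}\label{eq:geometric}
K_xg_0=xg_x,\qquad K_xg_a=\frac{a^2g_a-x^2g_x}{a-x}\quad(a\ne x).
\end{equation}
The second identity doubles the number of terms in each phase, as happens in \eqref{eq:BSZ}. We save terms by treating several phases together.

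\begin{proposition}\label{prop:upper}
For $n\ge3$ and $r\ge2$ we have $L_n(r,n)\le r^{n/(r-1)}$ and $L_n(2,n)\le\theta^{n-2}$.
\end{proposition}

\begin{proof}
Let the weights be distinct. By \eqref{eq:transfer} and \eqref{eq:geometric},
\[
F_k=x_k\,(K_{x_1}\cdots K_{x_{k-1}}g_{x_k})(0).
\]
Divide $\{1,\dots,k-1\}$ into $\nu=\lceil(k-1)/(r-1)\rceil$ consecutive intervals $J_1,\dots,J_\nu$ of at most $r-1$ elements. Let $K_J$ be the ordered product of the $K_{x_j}$ with $j\in J$. If $v>\max J$, then by \eqref{eq:geometric} the sequence $K_Jg_{x_v}$ is a linear combination of the at most $r$ sequences $g_{x_w}$, $w\in J\cup\{v\}$. Its coefficients depend only on the weights of the phases in $J\cup\{v\}$. Expand in this way for $J_\nu,\dots,J_2$, and keep each resulting $(K_{J_1}g_{x_v})(0)$ as a single factor. This gives at most $r^{\nu-1}\le r^{n/(r-1)}$ terms, each with at most $\nu\le n$ coupling factors.

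For the second bound put $H_j(a):=(K_{x_1}\cdots K_{x_j}g_a)(0)$. Then $H_0=1$, $F_k=x_kH_{k-1}(x_k)$ and $H_j=\Gamma_{x_j}H_{j-1}$, where
\[
(\Gamma_x\psi)(a):=\frac{a^2\psi(a)-x^2\psi(x)}{a-x}.
\]
We write $H_j$ as a sum of terms $\alpha\psi(a)$, where $\alpha$ and $\psi$ are products of functions of at most two variables and $\alpha$ does not involve $a$. Each term is assigned one of five types, and we apply $\Gamma_x$ according to the following table. Here $w$ denotes an earlier weight.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c|c|c}
\text{type}&\psi(a)&(\Gamma_x\psi)(a)&\text{new types}&\text{mass}\\ \hline
1&1&(a+x)&2&1\\
2&a+w&(x+w)(a+x)+a^2&2,\ 3&\theta\\
3&a^2&(a^3+a^2x+ax^2+x^3)&4&\theta(\theta-1)\\
4&\text{any product}&\dfrac{a^2\psi(a)}{a-x}-\dfrac{x^2\psi(x)}{a-x}&4,\ 5&\theta^2(\theta-1)\\
5&\dfrac1{a-w}&1-\dfrac{w^2}{x-w}\cdot\dfrac1{a-w}&1,\ 5&\theta^2(\theta-1)^2
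\end{array}
\]
In every row, the masses of the new types add up to $\theta$ times the mass of the old type. In the last row this is the equation defining $\theta$. Thus the terms of $H_j$ have total mass $\theta^j$. All five masses are at least $1$, so $H_{k-1}$ has at most $\theta^{k-1}=\theta^{n-2}$ terms. Each step adds at most one coupling factor to a term, and all denominators are differences of distinct variables.
\end{proof}

\subsection{Bounding the rank of a formula}\label{sub:rank}

Fix a set $Z\subseteq\{1,\dots,k\}$, whose elements we call \emph{switches}. A \emph{setting} $\xi$ assigns a real number $\xi_j$ to each $j\notin Z$ and two real numbers $\xi_{j,0},\xi_{j,1}$ to each $j\in Z$. For $\sigma\in\{0,1\}^Z$, let $\xi^\sigma\in\mathbb R^k$ have $j$-th coordinate $\xi_j$ if $j\notin Z$ and $\xi_{j,\sigma_j}$ if $j\in Z$. For $S\subseteq Z$ write $\sigma^S:=\prod_{j\in S}\sigma_j$.

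Given $P\in\Q[x_1,\dots,x_k]$ and $\ell,m\in\Nat$, let $M(P,\xi)$ be the matrix whose rows are the functions
\begin{equation}\label{eq:rows}
\sigma\mapsto\sigma^S\,(\partial P)(\xi^\sigma).
\end{equation}
Here $|S|\le\ell$, and $\partial$ ranges over the partial derivatives of order at most $m$ in the variables outside $Z$. Define
\[
\Phi_{\ell,m}(P):=\max_\xi\ \operatorname{rank}M(P,\xi).
\]
The minors of $M(P,\xi)$ are polynomials in $\xi$ with rational coefficients. Hence the maximum is attained at \emph{every} setting whose entries are algebraically independent over $\Q$. This allows us to bound $\Phi_{\ell,m}$ from above where a formula is valid, and from below at weights that need not be probabilities.

\begin{lemma}\label{lem:rank}
Suppose that $P$ has a formula \eqref{eq:formula} with $T$ terms. Let $q\in\Nat$ and $X_1,\dots,X_T\subseteq Z$ satisfy $|I_{t,i}\cap(Z\setminus X_t)|\le q$ for all $t$ and $i$. Then
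\begin{equation}
\Phi_{\ell,m}(P)\le\sum_{t=1}^T2^{|X_t|}\sum_{j=0}^{\ell+mq}\binom{|Z|}{j}.
\end{equation}
\end{lemma}

\begin{proof}
The formula holds on some open box. Choose a setting $\xi$ with algebraically independent entries such that all the points $\xi^\sigma$ lie in this box. Let $\F\subset\mathbb C$ be the field generated by the entries of $\xi$ and by the finitely many values of the factors at the points $\xi^\sigma$.

The factors need not be differentiable, so we differentiate their values instead. Extend the entries of $\xi$ to a transcendence basis of $\F$ over $\Q$. In characteristic zero, a derivation of a field extends to every algebraic extension \cite[Chapter VIII, \S5]{Lang}. So for each $j\notin Z$ there is a derivation $\delta_j:\F\to\F$ that maps $\xi_j$ to $1$ and all other entries of $\xi$ to $0$. By the Leibniz rule,
\begin{equation}\label{eq:chain}
\delta_j\bigl(Q(\xi^\sigma)\bigr)=\frac{\partial Q}{\partial x_j}(\xi^\sigma)\qquad\text{for all }Q\in\Q[x_1,\dots,x_k].
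\end{equation}
We let $\delta_j$ act pointwise on functions $\{0,1\}^Z\to\F$.

Let $\mathcal A_{t,d}$ be the $\F$-span of the functions $\sigma^S$ with $|S\setminus X_t|\le d$. Then $\mathcal A_{t,d}\,\mathcal A_{t,d'}\subseteq\mathcal A_{t,d+d'}$. Also $\delta_j\mathcal A_{t,d}\subseteq\mathcal A_{t,d}$, because the functions $\sigma^S$ are integer-valued. Regard a factor $f=f_{t,i}$ as a function of $\sigma$. Put $\varphi:=(\delta_jf)/f$ where $f\ne0$, and $\varphi:=0$ elsewhere. Since $\delta_j0=0$, we have $\delta_jf=f\varphi$ everywhere. The function $\varphi$ depends only on the coordinates of $\sigma$ in $I_{t,i}\cap Z$, so it belongs to $\mathcal A_{t,q}$.

It follows that the term $\tau_t:=\prod_if_{t,i}$ satisfies $\delta_j\tau_t\in\tau_t\mathcal A_{t,q}$, and hence
\[
\delta_j(\tau_t\mathcal A_{t,d})\subseteq\tau_t\mathcal A_{t,d+q}.
\]
Apply at most $m$ of the derivations to the identity $P(\xi^\sigma)=\sum_t\tau_t(\sigma)$, and multiply by $\sigma^S$ with $|S|\le\ell$. By \eqref{eq:chain}, every row \eqref{eq:rows} lies in $\sum_t\tau_t\mathcal A_{t,\ell+mq}$. The dimension of this space is at most the stated bound, and the rank of a matrix does not depend on the field in which it is computed.
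\end{proof}

To make $q$ much smaller than $r$, we place the switches at random. Fix $\nu\ge1$ disjoint intervals of $\Lambda$ phases each, which we call \emph{windows}. We say that $Z$ is \emph{admissible} if it consists of exactly one phase from each window.

\begin{corollary}\label{cor:random}
Suppose that $\Phi_{\ell,m}(F_k)\ge\beta2^\nu$ for every admissible $Z$. Let $q\ge1$ be an integer such that $\eta:=\nu/2-\ell-mq\ge0$. Then
\begin{equation}\label{eq:random}
L_n(r,D)\ge\beta\exp\Bigl(\frac{2\eta^2}{\nu}-\kappa\Bigr),\qquad
\kappa:=\begin{cases}D\,\bigl(6r/(q\Lambda)\bigr)^{q+1}&\text{if }q<r,\\0&\text{if }q\ge r.\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
Take an $(r,D)$-formula for $F_k$ with $T$ terms. Choose the switch in each window uniformly and independently. We construct sets $X_t$ as in Lemma~\ref{lem:rank}, depending on $Z$, with $\E[2^{|X_t|}]\le e^\kappa$. If $q\ge r$, take $X_t=\emptyset$.

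Otherwise we may assume $D<\infty$. Let $\mathcal C_t$ be the family of all sets of $q+1$ phases that are contained in some $I_{t,i}$. Only coupling factors contribute, so
\[
|\mathcal C_t|\le D\binom r{q+1}\le D\,(3r/q)^{q+1}.
\]
Let $X_t$ be the union of a maximal collection of pairwise disjoint members of $\mathcal C_t$ contained in $Z$. By maximality, $|I_{t,i}\cap(Z\setminus X_t)|\le q$ for all $i$. Any $j$ given disjoint members of $\mathcal C_t$ all lie in $Z$ with probability at most $\Lambda^{-j(q+1)}$. Therefore
\[
\E[2^{|X_t|}]\le\sum_{j\ge0}\binom{|\mathcal C_t|}{j}\Bigl(\frac2\Lambda\Bigr)^{j(q+1)}\le\exp\bigl(|\mathcal C_t|\,(2/\Lambda)^{q+1}\bigr)\le e^\kappa.
\]
Hoeffding's inequality gives $\sum_{j\le\nu/2-\eta}\binom\nu j\le2^\nu e^{-2\eta^2/\nu}$. Taking expectations in Lemma~\ref{lem:rank} now yields $\beta\le Te^{\kappa-2\eta^2/\nu}$.
\end{proof}

\subsection{Constructing blocks of large rank}\label{sub:blocks}

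A \emph{block} is an interval of $B$ phases, made of $p\ge1$ initial phases followed by a \emph{body}. The body contains $b$ windows, and hence $b$ switches. The \emph{layout} of a block consists of $B$, $p$ and the positions of the windows. It does not include the positions of the switches within the windows. Given the switches and a setting $\zeta$ of the body, the \emph{response space} of the block is the real span of the functions
\[
\{0,1\}^b\ni\sigma\mapsto R(h;\zeta^\sigma),\qquad 0\le h\le p.
\]
The next lemma shows that one derivative per block is enough to reach the whole response space.

\begin{lemma}\label{lem:blocks}
Let the first $mB\le k$ phases be divided into $m$ blocks of length $B$, with sets of switches $Z_1,\dots,Z_m$ and response spaces $V_1,\dots,V_m$. Let $Z=Z_1\cup\dots\cup Z_m$. Then $\Phi_{\ell,m}(F_k)$ is at least the dimension of the span of the functions
\begin{equation}\label{eq:products}
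\sigma\mapsto\sigma^S\prod_{j=1}^mv_j(\sigma|_{Z_j}),\qquad |S|\le\ell,\quad v_j\in V_j.
\end{equation}
\end{lemma}

\begin{proof}
We first decouple the blocks. Write $x=(x^{(1)},\dots,x^{(m+1)})$, where $x^{(j)}$ lists the weights in block $j$ and $x^{(m+1)}$ lists the remaining weights. In $F_k(\varepsilon x^{(1)},\varepsilon^2x^{(2)},\dots,\varepsilon^{m+1}x^{(m+1)})$, the path $u$ carries $\varepsilon$ to the power
\[
\sum_{j=0}^m\bigl(k-(u_1+\dots+u_{jB})\bigr).
\]
This is smallest exactly when $u$ touches the diagonal at the end of every block. Dividing by the smallest power gives a polynomial $P_\varepsilon$ in $x$ and $\varepsilon$ with
\[
P_0=F_B(x^{(1)})\cdots F_B(x^{(m)})\,F_{k-mB}(x^{(m+1)}).
\]
For rational $\varepsilon\ne0$, the matrix $M(P_\varepsilon,\xi)$ is obtained from a matrix $M(F_k,\xi')$ by multiplying its rows by nonzero numbers. A nonzero minor of $M(P_0,\xi)$ remains nonzero for small $\varepsilon$. Hence $\Phi_{\ell,m}(F_k)\ge\Phi_{\ell,m}(P_0)$.

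Now consider one block, with initial weights $y=(y_1,\dots,y_p)$ and body weights $z$. Splitting a path after phase $p$ gives
\begin{equation}\label{eq:split}
F_B(y,z)=\sum_{i=0}^p\pi_i(y)\,R(p-i;z).
\end{equation}
Here $\pi_i$ is the sum of $y_1^{u_1}\cdots y_p^{u_p}$ over all $u\in\Nat^p$ with total $i$ and with $u_1+\dots+u_j\le j$ for all $j$. In particular $\pi_0=1$. At the point $y_j=\varepsilon^j$, the unique monomial of $\pi_i$ with the lowest power of $\varepsilon$ is $y_1\cdots y_i$, because it maximizes all the partial sums of $u$. At this point, for $1\le i,j\le p$,
\[
\frac{y_j}{y_1\cdots y_i}\,\frac{\partial\pi_i}{\partial y_j}\longrightarrow\mathbf 1\{j\le i\}\qquad\text{as }\varepsilon\downarrow0.
\]
So the Jacobian matrix of $(\pi_1,\dots,\pi_p)$ is invertible at some point $y^*$. By \eqref{eq:split} and $\pi_0=1$, each $R(h;z)$ with $0\le h\le p$ is then a linear combination of $F_B(y^*,z)$ and the derivatives $(\partial F_B/\partial y_j)(y^*,z)$, with coefficients independent of $z$.

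Choose the setting $\xi$ that equals $y^*$ on the initial phases of each block, agrees with the given setting on each body, and equals $1$ on the remaining phases. Note that $F_{k-mB}(1,\dots,1)>0$. Differentiating $P_0$ at most once in each block shows that all the functions \eqref{eq:products} lie in the row space of $M(P_0,\xi)$.
\end{proof}

We use two layouts. The first has a response space of the largest possible dimension $2^b$. This requires $p\ge2^b-1$, and the point is that $O(2^b)$ phases outside the windows suffice.

\begin{proposition}\label{prop:full}
For all integers $b,\Lambda\ge1$ there is a layout with $B\le b\Lambda+6\cdot2^b$ such that, wherever the switches lie in their windows, some setting makes the response space equal to the space of all real functions on $\{0,1\}^b$.
\end{proposition}

\begin{proof}
We use only the weights $0$ and $1$. The operators
\[
(K_0f)(h)=f(h+1),\qquad (K_1f)(h)=f(0)+\dots+f(h+1)
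\]
map polynomials in $h$ to polynomials in $h$, which we may also evaluate at negative integers. On polynomials, $K_0$ is invertible and preserves the degree, and $K_1$ raises the degree by one. Put $(\nabla f)(h):=f(h-1)-f(h-2)$. Then $\nabla$ commutes with $K_0$, and
\begin{equation}\label{eq:nabla}
\nabla K_1f=f,\qquad (K_1f)(-2)=0.
\end{equation}
Indeed, the first identity holds at all integers $h\ge2$, and thus identically. Taking $h=1$ and then $h=0$ in it gives $(K_1f)(-1)=f(0)$ and $(K_1f)(-2)=0$. In particular, $K_1$ is injective.

We claim that if $f$ and $g$ are polynomials of degree less than $d$, and $a\in\Nat$, then
\begin{equation}\label{eq:claim}
K_0K_0^aK_1^{d+1}f=K_1K_0^aK_1^{d+1}g\quad\Longrightarrow\quad f=g=0.
\end{equation}
Applying $\nabla$ and cancelling $K_0^a$ gives $K_0K_1^df=K_1^{d+1}g$. Further applications of $\nabla$ give
\[
G_j:=K_1^{d+1-j}g=K_0K_1^{d-j}f,\qquad 0\le j\le d.
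\]
By \eqref{eq:nabla}, the first expression shows that $G_j(-2)=0$ for $j\le d$, and the second that $G_j(-3)=0$ for $j<d$. We show by induction that $G_j$ vanishes at $-2,\dots,j-2$. This is true for $j=0$. If it is true for some $j<d$, then $G_j$ vanishes at $-3,\dots,j-2$. Hence $G_{j+1}=\nabla G_j$ vanishes at $-1,\dots,j-1$, and we know that it vanishes at $-2$. Consequently $G_d=K_1g$ has $d+1$ zeros and degree at most $d$. So $g=0$, and then $f=0$ by injectivity. This proves \eqref{eq:claim}.

Let $d_i:=3\cdot2^i-2$, so that $d_0=1$ and $d_i=2d_{i-1}+2$. We build the body backwards. Its last phase has weight $1$. For $i=1,\dots,b$, we put $d_{i-1}+1$ phases of weight $1$ in front of what has been built, and then the $i$-th window in front of those. In this window the switch has weight $\sigma_i\in\{0,1\}$, and the other phases have weight $0$.

Let $f_{\sigma_1\dots\sigma_i}$ be the sequence $R$ of the part built after step $i$. By \eqref{eq:transfer}, the initial sequence is the constant $1$, and
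\[
f_{\sigma_1\dots\sigma_i}=K_0^{\Lambda-1-a_i}\,K_{\sigma_i}\,K_0^{a_i}\,K_1^{d_{i-1}+1}f_{\sigma_1\dots\sigma_{i-1}},
\]
where $a_i$ is the number of phases after the switch in its window. By induction, these are $2^i$ linearly independent polynomials of degree less than $d_i$. Indeed, step $i$ raises the degree by at most $d_{i-1}+2$. In a linear relation among the new polynomials, cancel $K_0^{\Lambda-1-a_i}$ and separate $\sigma_i=0$ from $\sigma_i=1$. The result has the form \eqref{eq:claim}, with $f$ and $g$ linear combinations of the polynomials of step $i-1$. So $f=g=0$, and all the coefficients vanish.

Take $p:=d_b-1$. A polynomial of degree less than $d_b$ is determined by its values at $0,\dots,p$. Therefore the matrix $(f_\sigma(h))$, with $0\le h\le p$ and $\sigma\in\{0,1\}^b$, has rank $2^b$, which is the assertion about the response space. The body has $d_b-b$ phases outside the windows, so $B\le b\Lambda+2d_b\le b\Lambda+6\cdot2^b$.
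\end{proof}

The second layout guarantees only two functions in the response space, but its length is linear in $b$. We write $|\sigma|:=\sum_i\sigma_i$.

\begin{proposition}\label{prop:parity}
For all integers $b,\Lambda\ge1$ there is a layout with $B=b\Lambda+b+3$ such that, wherever the switches lie in their windows, some setting makes the response space contain $2^{|\sigma|}$ and $(-2)^{|\sigma|}$.
\end{proposition}

\begin{proof}
Take $p:=b+1$. The body consists of the $b$ windows, followed by two phases of weights $2$ and $6$. In the $i$-th window the switch has weight $3\sigma_i$, and the other phases have weight $0$. By \eqref{eq:geometric}, we have $K_2K_6g_0=54g_6-6g_2$ and
\[
K_0g_6=6g_6,\qquad K_3g_6=12g_6-3g_3,\qquad K_0g_2=2g_2,\qquad K_3g_2=-4g_2+9g_3.
\]
Both $K_0$ and $K_3$ preserve the class of sequences $3^hQ(h)$ with $Q$ a polynomial. The first preserves the degree of $Q$, and the second raises it by one. Hence
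\[
R(h;\zeta^\sigma)=54\cdot6^{b\Lambda}\,2^{|\sigma|}\,6^h-6\cdot2^{b\Lambda}\,(-2)^{|\sigma|}\,2^h+3^hQ_\sigma(h),\qquad\deg Q_\sigma<b.
\]
The sequences $6^h$, $2^h$ and $h^i3^h$ with $0\le i<b$ form a basis of the solutions of a linear recurrence of order $b+2$. So the coefficients of $6^h$ and $2^h$ are linear combinations of the values at $h=0,\dots,b+1$, with coefficients that do not depend on $\sigma$.
\end{proof}

\subsection{Comparing the two estimates}\label{sub:compare}

It remains to choose the parameters. For Theorem~\ref{th:main} we take $b$ of order $\log r$, so that a block of Proposition~\ref{prop:full} has length $O(r)$. Each block then contributes a fixed power of $r$ to the lower bound.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound is in Proposition~\ref{prop:upper}. For the lower bound let $A:=\lceil1000\cdot16^{C+1}\rceil$ and $c:=1/(4000A)$, and put
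\[
q:=\lceil\tfrac14\log_2r\rceil,\qquad b:=4q,\qquad\Lambda:=\lceil6Ar/q\rceil,\qquad m:=\Bigl\lfloor\frac{n-1}{125Ar}\Bigr\rfloor.
\]
Then $1\le q\le r$, $r\le16^q\le16r$ and $\Lambda\le7Ar/q$. The layout of Proposition~\ref{prop:full} has $B\le28Ar+96r\le125Ar$, so $m$ such blocks fit into the $k=n-1$ phases. Since $r\le cn$,
\[
m\ge\frac n{125Ar}-1\ge\frac n{250Ar}.
\]
There are $\nu=4qm$ windows. By Proposition~\ref{prop:full} and Lemma~\ref{lem:blocks}, we have $\Phi_{0,m}(F_k)=2^\nu$ for every admissible $Z$.

We apply Corollary~\ref{cor:random} with $\ell=0$, $\beta=1$ and $\eta=qm$, so that $2\eta^2/\nu=qm/2$. Since $A^q\ge1000\,r^{C+1}$,
\[
\kappa\le nr^CA^{-q-1}\le\frac n{1000Ar}\le\frac{qm}4.
\]
Using $q\ge\frac14\ln r$, we conclude that
\[
L_n(r,D)\ge e^{qm/4}\ge\exp\Bigl(\frac{n\ln r}{4000Ar}\Bigr)=r^{cn/r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unrestricted}]
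The upper bound is in Proposition~\ref{prop:upper}. For \eqref{eq:unrestricted} put
\[
q:=\min\{r,\lceil\log_2D\rceil\},\qquad b:=100q^2,\qquad\Lambda:=\lceil12r/q\rceil,\qquad m:=\Bigl\lfloor\frac{n-1}{1500rq}\Bigr\rfloor.
\]
Since $m\ge n/(1500rq)-1$ and $e^{-1/2-1/50}>1/2$, it suffices to prove that
\begin{equation}\label{eq:goal}
L_n(r,D)\ge\tfrac12\,e^{m/50-1/2}.
\end{equation}
The right side is less than $1$ for $m<34$, so assume $m\ge34$. The layout of Proposition~\ref{prop:parity} has $B\le1300rq+100q^2+3\le1500rq$, so $m$ such blocks fit. There are $\nu=bm$ windows. Let $\ell:=\nu/2-2qm$, and let $Z$ be admissible.

For $U\subseteq Z$ put $\chi_U(\sigma):=\prod_{i\in U}(1-2\sigma_i)$. These functions are linearly independent, and $\chi_U$ has degree $|U|$. Let $U_j:=U\cap Z_j$ and $W_j:=\bigl||U_j|-b/2\bigr|$. On the switches of block $j$ we have
\[
2^{|\sigma|}\chi_{U_j}=(-2)^{|\sigma|}\chi_{Z_j\setminus U_j}.
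\]
By Proposition~\ref{prop:parity}, this function is an element of $V_j$ times a polynomial of degree $\min\{|U_j|,b-|U_j|\}=b/2-W_j$. Multiplying over the blocks, we see that $2^{|\sigma|}\chi_U$ lies in the span of \eqref{eq:products} whenever $W_1+\dots+W_m\ge2qm$. With $U$ a uniformly random subset of $Z$, Lemma~\ref{lem:blocks} gives
\[
\Phi_{\ell,m}(F_k)\ge2^\nu\,\Prob(W_1+\dots+W_m\ge2qm).
\]

The $W_j$ are independent, with $\E[W_j^2]=25q^2$ and $\E[W_j^4]\le3\E[W_j^2]^2$. H\"older's inequality gives $\E[W_j]\ge\E[W_j^2]^{3/2}/\E[W_j^4]^{1/2}\ge5q/\sqrt3$. The sum has standard deviation at most $5q\sqrt m$. By the one-sided Chebyshev inequality, with probability at least $1/2$ the sum is at least
\[
qm\Bigl(\frac5{\sqrt3}-\frac5{\sqrt m}\Bigr)\ge2qm,
\]
where we used $m\ge34$.

Thus Corollary~\ref{cor:random} applies with $\beta=1/2$ and $\eta=qm$, so that $2\eta^2/\nu=m/50$. If $q=r$, then $\kappa=0$. Otherwise $q\ge\log_2D$, and $\kappa\le D\,2^{-q-1}\le1/2$. In both cases \eqref{eq:goal} follows.
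\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Write $r=r(n)$. If $r\ge\varepsilon n$, then Proposition~\ref{prop:upper} gives $L_n(r,n)\le n^{2/\varepsilon}$.

Conversely, suppose that $L_n(r,n^a)\le n^a$ for all large $n$, where we may take $a\ge1$. Put $r':=\max\{r,\lceil\sqrt n\,\rceil\}$. Then $L_n(r',n^a)\le n^a$ and $n\le n^a\le n(r')^{2a}$. Let $c$ be the constant of Theorem~\ref{th:main} for $C=2a$. Either $r'>cn$, or
\[
n^a\ge(r')^{cn/r'}\ge n^{cn/(2r')}.
\]
In both cases $r'\ge cn/(2a)$. For large $n$ this exceeds $\lceil\sqrt n\,\rceil$, so $r=r'\ge cn/(2a)$.
\end{proof}

\end{document}
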